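# A Short Proof that Polynomially Correlated Knapsack is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Karande proved that, for every fixed positive integer $m$, 0-1 knapsack is NP-complete when the value of each item is the $m$th power of its weight. We give a short proof by a single many-one reduction from subset sum. Written in a large base, the weight constraint and the value constraint become the two opposite lexicographic comparisons of the same two pairs, so together they say that the pairs are equal.

## 1 Introduction

Fix a positive integer $m$. An instance $\mathcal{X}_m(A,b,q)$ of the *polynomially correlated knapsack problem* $\mathcal{X}_m$ consists of weights $A=(a_i)$, a capacity $b$ and a threshold $q$, all positive integers written in binary. It asks for a vector $X=(x_i)$ with

$$\sum_i a_i x_i \le b, \qquad \sum_i a_i^m x_i \ge q, \qquad x_i\in\{0,1\}.$$

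We call these two sums the *weight* and the *value* of $X$.

The *subset sum* problem asks, given positive integers $s_1,\dots,s_n$ and $t$ in binary, whether some of the $s_i$ add up to $t$. It is NP-complete [Kar72], [GJ79, problem SP13]. From this fact alone we prove the following theorem of Karande [Kar09].

**Theorem 1.1** *The problem $\mathcal{X}_m$ is NP-complete for each fixed integer $m\ge 1$.*

Karande's proof, the only earlier one we know, has two stages and eight lemmas. The first stage turns a subset sum instance into $n+1$ instances with nearly equal numbers, one for each possible size of a solution. The second reduces these to $\mathcal{X}_m$. It excludes in turn the selections whose sum is too large or too small and those with too many or too few items, and it estimates the tail of a binomial expansion twice.

We keep Karande's idea of adding a large constant $C$ to every number, and our capacity and threshold have the same form as in [Kar09]. The simplification comes from treating the value of a selection as a polynomial in $C$. Once $C$ exceeds the sum of the coefficients, those coefficients are the digits of the value in base $C$. Both directions of the reduction can then be read from the two leading digits, with no tail estimates, no case analysis and no second stage. The reduction also produces one instance instead of $n+1$.

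The other ingredients are standard. Padding with zeros is folklore, and the use of a base large enough to prevent carries appears already in Karp's reduction to subset sum [Kar72]. For a different problem, Ari and Hildebrand [AH26] also split a shifted polynomial into a term that counts items, a term that sums them and an error term.

Section 2 does the padding, and section 3 proves theorem 1.1. Section 4 contains remarks that the proof does not need.

## 2 A padded form of subset sum

Let $s_1,\dots,s_n,t$ be a subset sum instance with $n\ge1$, and put $s_{n+1}=\dots=s_{2n}=0$. For $X\in\{0,1\}^{2n}$ write

$$k=\sum_{i=1}^{2n}x_i, \qquad \sigma=\sum_{i=1}^{2n}s_ix_i .$$

**Lemma 2.1** *The subset sum instance has a solution if and only if some $X$ has $(k,\sigma)=(n,t)$.*

**Proof:** A solution uses at most $n$ numbers, so we can add zeros until it uses exactly $n$. For the converse, discard the zeros. □

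## 3 NP-completeness of $\mathcal{X}_m$

Let $C=mt+\sum_{i=1}^{2n}(1+s_i)^m$, and define an instance of $\mathcal{X}_m$ with $2n$ items by

$$a_i=C+s_i, \qquad b=nC+t, \qquad q=nC^m+mt\,C^{m-1}.$$

**Lemma 3.1** *A vector $X\in\{0,1\}^{2n}$ solves $\mathcal{X}_m(A,b,q)$ if and only if $(k,\sigma)=(n,t)$.*

**Proof:** The weight of $X$ is $kC+\sigma$. Its value is $V(C)$, where

$$V(z)=\sum_{i=1}^{2n}(z+s_i)^m x_i = kz^m+m\sigma z^{m-1}+(\text{terms of lower degree}).$$

The coefficients of $V$ are nonnegative integers with sum $V(1)<C$, so they are the base-$C$ digits of $V(C)$. In particular $k$ and $\sigma$ are less than $C$. So are $n$, $t$ and $mt$, by the definition of $C$. Thus in base $C$, with leading zeros allowed,

$$
\begin{aligned}
\text{weight}&=(k,\ \sigma)_C, &\qquad \text{value}&=(k,\ m\sigma,\ *,\dots,*)_C,\\
b&=(n,\ t)_C, & q&=(n,\ mt,\ 0,\dots,0)_C,
\end{aligned}
$$

where both strings on the right have $m+1$ digits and each $*$ is some digit.

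Numbers with equally many digits compare lexicographically, and multiplying second coordinates by $m$ does not change the lexicographic order of pairs. Hence

$$
\begin{aligned}
\text{weight}\le b &\iff (k,\sigma)\le_{\rm lex}(n,t),\\
\text{value}\ge q &\iff (k,\sigma)\ge_{\rm lex}(n,t).
\end{aligned}
$$

Both hold exactly when $(k,\sigma)=(n,t)$. □

By lemmas 2.1 and 3.1, the subset sum instance has a solution if and only if $\mathcal{X}_m(A,b,q)$ has one. As $m$ is fixed, $A$, $b$ and $q$ can be computed in polynomial time, so $\mathcal{X}_m$ is NP-hard. It is in NP because the weight and value of a given vector can be computed in polynomial time. This proves theorem 1.1.

## 4 Extensions and Further Remarks

Karande notes that the theorem also holds for rational input, and when the values are the $m$th roots of the weights. Both extensions follow as in [Kar09]. Integer instances are rational instances, and rational solutions can still be checked in polynomial time. For roots, the substitution $y_i=1-x_i$ turns our two constraints into

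$$\sum_i a_i^m y_i\le \sum_i a_i^m-q, \qquad \sum_i a_i y_i\ge \sum_i a_i-b .$$

The right-hand sides are positive, since the totals have leading digit $2n$ while $q$ and $b$ have leading digit $n$.

The digit argument also proves NP-completeness when an item of weight $a$ has value $f(a)$, for any fixed polynomial $f(z)=cz^m+dz^{m-1}+\cdots$ of degree $m\ge1$ with nonnegative integer coefficients. Keep the formulas for $a_i$ and $b$, and take

$$C=dn+cmt+\sum_{i=1}^{2n}f(1+s_i), \qquad q=cn\,C^m+(dn+cmt)\,C^{m-1}.$$

The coefficients of $V(z)=\sum_i f(z+s_i)x_i$ are again the digits of the value, and the first two are $ck$ and $dk+cm\sigma$. The map $(k,\sigma)\mapsto(ck,\ dk+cm\sigma)$ is strictly increasing in the lexicographic order, so lemma 3.1 holds with the same proof.

## References

[AH26] C. Ari and R. Hildebrand. Integer maximization over $\ell_p$ balls: hardness and exact algorithms. arXiv:2609.15114, 2026.

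[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, 1979.

[Kar09] C. Karande. Polynomially correlated knapsack is NP-complete. arXiv:0910.2649, 2009.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
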